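\documentclass[3p]{elsarticle}

\usepackage{amsmath,amssymb}
\usepackage{tikz}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newdefinition{remark}{Remark}
\newdefinition{example}{Example}
\newproof{proof}{Proof}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V}
\newcommand{\Z}{\mathcal Z}

\begin{document}

\begin{frontmatter}
\title{When bounded dynamic regret is equivalent to exponential stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask which stability property corresponds to bounded dynamic regret, i.e., to a regret bound linear in the path length, in online control with time-varying costs. We consider nonlinear closed loops that satisfy local Lipschitz conditions and are twice continuously differentiable near their optimal equilibria. The costs form a finite-dimensional family and are bounded below by a quadratic near their minimizers. In this setting, all optimal equilibria are globally asymptotically and locally exponentially stable if and only if the closed loop is detectable, its non-decaying modes can be excited by changing the cost, and the regret is bounded on compact subfamilies of costs under a sufficiently large average dwell time. The dwell time can be dropped if the optimal steady states parametrize the costs nondegenerately and the reachable sets are bounded. For this class of closed loops, we thereby obtain the necessary and sufficient condition asked for by Nonhoff and M\"uller. Examples show that a Lipschitz first derivative is not enough and that the growth exponent two cannot be increased.
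\end{abstract}
\end{frontmatter}

\section{INTRODUCTION}

Methods from online optimization are increasingly used to control systems whose objective changes over time and is not known in advance. A common performance measure for such controllers is the dynamic regret
\[
\mathcal R_T=\sum_{t=0}^T \big(L_t(u_t,x_t)-L_t(\eta_t,\theta_t)\big),
\]
which compares the closed loop with the optimal steady states $(\eta_t,\theta_t)$ of the costs $L_t$. The regret is called bounded if it grows at most linearly with the path length of these steady states. Regret guarantees in terms of path lengths are available for linear~\cite{Li2019} and nonlinear systems~\cite{NKM}, while feedback optimization schemes are usually certified through stability~\cite{Colombino}. Transferring results between these approaches requires knowing which stability property a regret bound expresses.

The closest earlier work is that of Nonhoff and M\"uller~\cite{NM}, whose setting we adopt. They prove that bounded regret implies asymptotic stability for a constant cost, provided that the infinite-horizon regret lies between two $\mathcal K_\infty$ functions of the initial error \cite[Theorem~1]{NM}. For costs that dominate a multiple of the distance to the optimal state, and under a further uniformity assumption, a summable convergence rate is necessary \cite[Proposition~1]{NM}. Conversely, a summable bound that is linear in the initial error yields bounded regret under Lipschitz conditions and an average dwell time \cite[Theorem~2]{NM}. They ask for a condition that is both necessary and sufficient, and conjecture that a continuity property could replace the dwell time. Karapetyan et al.~\cite{Kar1} obtain an equivalence for linear time-invariant closed loops in a different setting, with adversarial disturbances and regret linear in $T$. For nonlinear systems, exponential incremental stability serves as a hypothesis for regret-type bounds in \cite{Boffi,Kar2}. We are not aware of a result that derives exponential stability of a nonlinear closed loop from a path-length bound for quadratic costs.

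Theorem~\ref{thm:nec} provides such a result for twice continuously differentiable, detectable closed loops whose non-decaying modes can be excited by the costs. It assumes neither of the two $\mathcal K_\infty$ bounds of \cite{NM}. Linearization alone cannot prove it: moving the optimum by $\delta$ incurs a quadratic cost of order $\delta^2$ on any fixed horizon, whereas the regret bound allows a cost of order $\delta$. We therefore work on horizons that grow as $\delta\to0$, where the quadratic terms of the dynamics matter, and show that these terms cannot make up for a non-decaying linear mode.

In the other direction, Theorem~\ref{thm:suf} shows that, under uniform exponential stability and Lipschitz bounds, a dwell time is needed only for those switches at which the closed loop does not depend on the optimum in a Lipschitz manner. For smooth closed loops and finite-dimensional families of costs, the two results combine to an equivalence (Theorem~\ref{thm:eq} and Figure~\ref{fig}). Unlike parts of \cite{NM}, all our results require a state-space representation of the algorithm and concern one optimal equilibrium per cost.

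\begin{figure}[ht]
\centering
\begin{tikzpicture}
\node[draw,rounded corners,align=center] (a) at (0,0) {global asymptotic and\\local exponential stability\\(constant costs)};
\node[draw,rounded corners,align=center] (b) at (8,0) {bounded regret under dwell time,\\detectability and excitability\\(time-varying costs)};
\draw[->,thick] ([yshift=2mm]a.east) -- node[above]{Theorem~\ref{thm:suf}} ([yshift=2mm]b.west);
\draw[<-,thick] ([yshift=-2mm]a.east) -- node[below]{Theorem~\ref{thm:nec}} ([yshift=-2mm]b.west);
\end{tikzpicture}
\caption{The equivalence of Theorem~\ref{thm:eq}, valid under Assumptions~\ref{as:cost}, \ref{as:smooth} and~\ref{as:lip} with regret taken over compact subfamilies of costs. Under Assumption~\ref{as:free}, the dwell time can be omitted.}
\label{fig}
\end{figure}

Section~\ref{sec:setting} introduces the closed loop and the notions of regret and stability. Section~\ref{sec:results} treats necessity, sufficiency and the equivalence, followed by examples on the role of the assumptions. Section~\ref{sec:conclusion} discusses open questions. The lemmas are proved in the Appendix.

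\textit{Notation:} We write $\norm{\cdot}$ for the Euclidean norm and its induced matrix norm, $|\cdot|$ for other norms, and $F^t$ for the $t$-th iterate of a map $F$. The class $\mathcal K$ consists of the continuous, strictly increasing functions $\alpha:\R_{\ge0}\to\R_{\ge0}$ with $\alpha(0)=0$, and $\mathcal K_\infty$ of the unbounded ones among them. A matrix is Schur if all its eigenvalues have modulus less than one. The letter $c$ denotes positive constants that may change from line to line.

\section{SETTING}\label{sec:setting}

Consider a system $x_{t+1}=f(x_t,u_t)$ and costs $L_t$ from a class $\V$, where $L_t$ is revealed after $u_t$ has been applied. As in \cite[Assumption~2]{NM}, the input is generated by an algorithm
\[
x^{\mathcal A}_{t+1}=f^{\mathcal A}_{L_{t-1}}(x^{\mathcal A}_t,x_t),\qquad u_t=h^{\mathcal A}_{L_{t-1}}(x^{\mathcal A}_t,x_t).
\]
We call the algorithm \emph{static} if it has no state $x^{\mathcal A}$. With $z=(x,x^{\mathcal A})\in\R^d$ and $y=(u,x)$, the closed loop takes the form
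\begin{equation}\label{eq:loop}
z_{t+1}=F_{L_{t-1}}(z_t),\qquad y_t=H_{L_{t-1}}(z_t).
\end{equation}
An \emph{initialization} is a pair $(z_0,L_{-1})\in\R^d\times\V$. An \emph{$L$-trajectory} is a solution of \eqref{eq:loop} with $L_t=L$ for all $t\ge-1$.

\begin{assumption}\label{as:cost}
There is $\lambda\in\mathcal K$ such that every $L\in\V$ has a steady state $\zeta_L=(\eta_L,\theta_L)$ with $L(\zeta_L)=0$ and $L(y)\ge\lambda(\norm{y-\zeta_L})$ for all $y$. Moreover, there is an equilibrium $\bar z_L=F_L(\bar z_L)$ with $H_L(\bar z_L)=\zeta_L$.
\end{assumption}

The first part is \cite[Assumption~1]{NM}. The second says that the algorithm is able to hold the optimum. We abbreviate $\Delta_t=\norm{\zeta_{L_t}-\zeta_{L_{t-1}}}$ and note that $\mathcal R_T=\sum_{t=0}^TL_t(y_t)$.

\begin{definition}
The equilibrium $\bar z_L$ is globally asymptotically stable (GAS) if it is Lyapunov stable for $F_L$ and attracts every $L$-trajectory. It is locally exponentially stable (LES) if there are $k\ge1$ and $\rho\in(0,1)$ with $\norm{F_L^t(z)-\bar z_L}\le k\rho^t\norm{z-\bar z_L}$ for all $t\geq0$ and all $z$ near $\bar z_L$.
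\end{definition}

For continuous $F_L$, GAS is equivalent to the $\mathcal{KL}$ estimate used in \cite{NM}, see \cite{JW}. A \emph{switch} is a time $t\ge0$ with $L_t\ne L_{t-1}$. A set of times is \emph{$(N_0,\varphi)$-sparse} if, for every $\tau$, any $\tau$ consecutive times contain at most $N_0+\tau/\varphi$ of its elements. This is the average dwell-time condition of \cite{HM}.

\begin{definition}\label{def:regret}
The algorithm achieves \emph{bounded regret} on $\V$ if for every initialization there are $\gamma,C\ge0$ such that
\begin{equation}\label{eq:regret}
\mathcal R_T\le\gamma\sum_{t=1}^T\Delta_t+C\qquad\text{for all }T\ge0
\end{equation}
and all cost sequences in $\V$. It achieves \emph{bounded regret under dwell time} on $\V$ if for every initialization and every integer $N_0\ge1$ there are $\varphi>0$ and $\gamma,C\ge0$ such that \eqref{eq:regret} holds for all sequences in $\V$ whose switches are $(N_0,\varphi)$-sparse.
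\end{definition}

The first notion is that of \cite[Definition~2]{NM}. The second is weaker and corresponds to the conclusion of \cite[Theorem~2]{NM}. In both, the constants may depend on the initialization in an arbitrary way.

\section{MAIN RESULTS}\label{sec:results}

\subsection{Bounded regret implies asymptotic stability}

The costs do not see the state of the algorithm, so some form of detectability is needed.

\begin{definition}\label{def:det}
The closed loop is \emph{detectable} if, for every $L\in\V$,
\begin{itemize}
\item[(D1)] every $L$-trajectory with $y_t\to\zeta_L$ satisfies $z_t\to\bar z_L$, and
\item[(D2)] there are a norm $|\cdot|$, $\rho\in(0,1)$ and $c>0$ such that $|F_L(z)-\bar z_L|\le\rho|z-\bar z_L|+c\norm{H_L(z)-\zeta_L}$ for all $z$ near $\bar z_L$.
\end{itemize}
\end{definition}

Both conditions hold for static algorithms with locally Lipschitz $F_L$, since $z=x$ is then part of $y$. If $F_L$ and $H_L$ are differentiable at $\bar z_L$, then (D2) follows by output injection from detectability of the linearization.

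\begin{assumption}\label{as:det}
The maps $F_L$ and $H_L$ are continuous for every $L\in\V$, and the closed loop is detectable.
\end{assumption}

We record two consequences. First, if the regret is bounded under dwell time, then every $L$-trajectory has finite total cost. Hence $y_t\to\zeta_L$, and $\bar z_L$ is globally attractive by (D1). Second, let $e_t=z_t-\bar z_L$ along an $L$-trajectory. If $|e_0|$ and $\sup_t\norm{y_t-\zeta_L}$ are small enough, induction shows that $z_t$ stays in the neighborhood from (D2) and that
\begin{equation}\label{eq:det}
|e_t|\le\rho^t|e_0|+c\sum_{j<t}\rho^{t-1-j}\norm{y_j-\zeta_L}.
\end{equation}

For Lyapunov stability, the total cost has to be small when $e_0$ is small. The constant $C$ in \eqref{eq:regret} gives no such information, which is why this property is assumed in \cite[Assumption~3]{NM}. We remove $C$ by repeating a cycle of costs many times, in the spirit of the cycle inequality for dissipative systems~\cite{Willems}. For costs $L^{(0)},\dots,L^{(r)},L\in\V$, let
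\begin{equation}\label{eq:word}
\hat z=F_{L^{(r)}}\circ\dots\circ F_{L^{(1)}}(\bar z_{L^{(0)}}),\qquad \Lambda=2\sum_{j=0}^r\norm{\zeta_{L^{(j)}}-\zeta_L}.
\end{equation}

\begin{lemma}\label{lem:cycle}
Let Assumptions~\ref{as:cost} and~\ref{as:det} hold and let the regret be bounded under dwell time. For every $r\ge1$ there is $\gamma\ge0$ such that, for all $L^{(0)},\dots,L^{(r)},L\in\V$, the $L$-trajectory starting at $\hat z$ satisfies
\[
\sum_{t=0}^\infty\lambda(\norm{y_t-\zeta_L})\le\gamma\Lambda .
\]
\end{lemma}

This already gives a stability result that needs no derivatives.

\begin{proposition}\label{prop:gas}
Let the hypotheses of Lemma~\ref{lem:cycle} hold and let $L\in\V$. Suppose that there are $r\geq1$ and $\alpha\in\mathcal K$ such that every $\hat z$ near $\bar z_L$ can be written as in \eqref{eq:word} with $\Lambda\le\alpha(\norm{\hat z-\bar z_L})$. Then $\bar z_L$ is GAS. If $\alpha$ and $\lambda$ are linear near zero, it is also LES.
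\end{proposition}

\begin{proof}
Global attractivity was noted above. By Lemma~\ref{lem:cycle}, $\sup_t\norm{y_t-\zeta_L}\to0$ as $e_0\to0$, so \eqref{eq:det} gives Lyapunov stability. If $\alpha$ and $\lambda$ are linear near zero, summing \eqref{eq:det} yields $J(e_0):=\sum_t\norm{e_t}\le c\norm{e_0}$ on a ball around zero, with $c>1$. Trajectories from a smaller ball remain in this ball. As in Datko's argument~\cite{Datko}, they satisfy $J(e_{t+1})=J(e_t)-\norm{e_t}\le(1-1/c)J(e_t)$. The claim follows from $\norm{e_t}\le J(e_t)$. \hfill$\square$
\end{proof}

\subsection{A necessary condition for costs with quadratic growth}

The exponential rate in Proposition~\ref{prop:gas}, like the summable rate in \cite[Proposition~1]{NM}, requires a linear lower bound on the cost. This excludes every cost that is differentiable at its minimizer. We now admit quadratic growth, and hence strongly convex costs.

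\begin{assumption}\label{as:smooth}
For some $c>0$, we have $\lambda(s)\ge cs^2$ for all small $s$. The class $\V$ contains a family $\{L^v\}_{v\in\Omega}$, with $\Omega\subseteq\R^q$ open, for which $\zeta(v):=\zeta_{L^v}$ and $\bar z(v):=\bar z_{L^v}$ are continuously differentiable. The map $(z,v)\mapsto F_v(z):=F_{L^v}(z)$ is twice continuously differentiable near every point $(\bar z(v),v)$.
\end{assumption}

Smoothness is required only near the optimal equilibria, so saturations and projections that are inactive there are allowed. Define
\[
A_v=\frac{\partial F_v}{\partial z}(\bar z(v)),\qquad D_v=\frac{\partial\bar z}{\partial v}(v).
\]

\begin{definition}
The closed loop is \emph{excitable at $v$} if the pair $(A_v,D_v)$ is stabilizable. It is \emph{excitable} if this holds for all $v\in\Omega$.
\end{definition}

Thus, every mode of $A_v$ that does not decay must be affected by moving the optimum. This is trivially necessary for $A_v$ to be Schur, and it holds whenever $D_v$ is onto. It also holds for a static algorithm with differentiable $f$ and $h^{\mathcal A}$ if the linearized system is stabilizable, $\partial\zeta/\partial v$ spans its steady states, and $I-A_v$ is invertible. Indeed, in that case $\operatorname{im}D_v=(I-A_v)^{-1}\operatorname{im}(\partial f/\partial u)$.

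The next lemma is the main technical step. Its hypothesis bounds a sum of \emph{squares} only by the \emph{first} power of the initial error.

\begin{lemma}\label{lem:key}
Let $G:\R^d\to\R^d$ satisfy $G(e)=Ae+Q(e)+o(\norm e^2)$ as $e\to0$, where $Q$ is a homogeneous quadratic polynomial map. Let $\mathcal U$ be the real spectral subspace of $A$ belonging to the eigenvalues of modulus at least one. Suppose that for every $w\in\mathcal U$ and all small $\delta>0$ there is a solution of $e_{t+1}=G(e_t)$ such that, as $\delta\to0$,
\begin{equation}\label{eq:key}
e_0=\delta w+o(\delta),\qquad\sum_{t=0}^\infty\norm{e_t}^2=O(\delta).
\end{equation}
Then $A$ is Schur.
\end{lemma}

The proof averages the quadratic terms over the rotation generated by the eigenvalues on the unit circle. A theorem of Kaplan and Yorke~\cite{KY} then provides a direction in which the averaged terms do not damp. Particular solutions of a truncated system are a classical tool for proving instability, see \cite{KF}. Here we use one to bound the cost from below, for arbitrary resonances and Jordan blocks.

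\begin{theorem}\label{thm:nec}
Let Assumptions~\ref{as:cost}--\ref{as:smooth} hold and let the closed loop be excitable at $v\in\Omega$. If the algorithm achieves bounded regret on $\V$, or only bounded regret under dwell time, then $A_v$ is Schur and $\bar z(v)$ is GAS and LES.
\end{theorem}

\begin{proof}
Write $A=A_v$ and $D=D_v$. We apply Lemma~\ref{lem:key} to $G(e)=F_v(\bar z(v)+e)-\bar z(v)$. Let $w\in\mathcal U$. By stabilizability, $\mathcal U$ lies in the reachable subspace of $(A,D)$, so $w=\sum_{i=0}^dA^iDa_i$ for some $a_i\in\R^q$. Set $\omega_d=a_0$ and $\omega_{j-1}=\omega_j+a_{d-j+1}$ for $j=d,\dots,1$. In \eqref{eq:word}, choose
\[
r=d,\qquad L=L^v,\qquad L^{(j)}=L^{v+\delta\omega_j}.
\]
Then $\Lambda=O(\delta)$. Differentiating $\bar z(v)=F_v(\bar z(v))$ shows that $\partial F/\partial v=(I-A)D$ at $(\bar z(v),v)$. The chain rule therefore gives
\begin{equation}\label{eq:steer}
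\begin{aligned}
\hat z-\bar z(v)&=\delta\Big(A^dD\omega_0+\sum_{j=1}^dA^{d-j}(I-A)D\omega_j\Big)+o(\delta)\\
&=\delta\Big(D\omega_d+\sum_{j=1}^dA^{d-j+1}D(\omega_{j-1}-\omega_j)\Big)+o(\delta)=\delta w+o(\delta).
\end{aligned}
\end{equation}
By Lemma~\ref{lem:cycle}, the $L^v$-trajectory from $\hat z$ satisfies $\sum_t\lambda(\norm{y_t-\zeta(v)})=O(\delta)$. In particular, $\sup_t\norm{y_t-\zeta(v)}\to0$ as $\delta\to0$. For small $\delta$, we may thus use both the quadratic lower bound on $\lambda$ and \eqref{eq:det}. Young's convolution inequality yields
\[
\sum_{t=0}^\infty\norm{z_t-\bar z(v)}^2\le c\norm{\hat z-\bar z(v)}^2+c\sum_{t=0}^\infty\norm{y_t-\zeta(v)}^2=O(\delta).
\]
Hence \eqref{eq:key} holds and $A$ is Schur. This implies LES and, together with global attractivity, GAS. \hfill$\square$
\end{proof}

\begin{remark} (Arbitrary cost growth)
If $(A_v,D_v)$ is controllable, then \eqref{eq:steer} shows that the map from the $d+1$ cost parameters to $\hat z$ is a submersion at $(v,\dots,v)$. This uses only continuous first derivatives. A local right inverse then provides the representation required in Proposition~\ref{prop:gas}, with linear $\alpha$. In this case, GAS follows for every $\lambda\in\mathcal K$.
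\end{remark}

\subsection{A sufficient condition with fewer restrictions on switching}

For the converse direction, we return to an arbitrary class $\V$ and drop smoothness. Fix a set $\Z\subseteq\R^d$.

\begin{assumption}\label{as:exp}
There are $k\ge1$, $\rho\in(0,1)$ and $l>0$ such that, for all $L,L'\in\V$, $z\in\Z$ and $t\ge0$,
\begin{align}
\norm{F_L^t(z)-\bar z_L}&\le k\rho^t\norm{z-\bar z_L},\label{eq:exp}\\
\norm{\bar z_L-\bar z_{L'}}&\le l\norm{\zeta_L-\zeta_{L'}},\label{eq:equil}\\
L'(H_L(z))&\le l\big(\norm{z-\bar z_L}+\norm{\zeta_L-\zeta_{L'}}\big).\label{eq:upper}
\end{align}
\end{assumption}

For $\Z=\R^d$, this follows from the hypotheses of the state-space version of \cite[Theorem~2]{NM}, given in \cite[Remark~4]{NM}. A uniform bound $k\sigma(t)\norm{z-\bar z_L}$ with $\sigma(t)\to0$ becomes exponential when iterated, \eqref{eq:equil} is assumed there, and \eqref{eq:upper} follows from Lipschitz continuity of the costs and of $H_L$.

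Let $\hat\Z=\{F_L^t(z):z\in\Z,\ L\in\V,\ t\ge0\}$. We call a switch from $L$ to $L'$ \emph{regular} if
\begin{equation}\label{eq:regular}
\norm{F_L(z)-F_{L'}(z')}\le l\big(\norm{z-z'}+\norm{\zeta_L-\zeta_{L'}}\big)\qquad\text{for all }z,z'\in\hat\Z,
\end{equation}
and \emph{irregular} otherwise. Only irregular switches need a dwell time. The proof uses a family of Lyapunov functions, as is customary for switched and slowly varying systems \cite{HM,Gao}.

\begin{theorem}\label{thm:suf}
Let Assumptions~\ref{as:cost} and~\ref{as:exp} hold, and let $N_0\ge0$ and $\varphi>\ln k/\ln(1/\rho)$. There is $\Gamma>0$ such that every solution of \eqref{eq:loop} that remains in $\Z$ and whose irregular switches are $(N_0,\varphi)$-sparse satisfies
\begin{equation}\label{eq:bound}
\mathcal R_T\le\Gamma\Big(\norm{z_0-\bar z_{L_{-1}}}+\Delta_0+\sum_{t=1}^T\Delta_t\Big)\qquad\text{for all }T\ge0.
\end{equation}
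\end{theorem}

\begin{proof}
Choose $\mu\in(\rho,1)$ with $\nu:=\mu k^{1/\varphi}<1$ and define
\[
V_L(z)=\sup_{t\ge0}\mu^{-t}\norm{F_L^t(z)-\bar z_L}.
\]
For $z\in\Z$, we have $\norm{z-\bar z_L}\le V_L(z)\le k\norm{z-\bar z_L}$ and $V_L(F_L(z))\le\mu V_L(z)$. By \eqref{eq:exp}, the supremum is attained at some $t\le\bar t$, where $\bar t$ is a fixed integer with $k(\rho/\mu)^{\bar t}\le1$.

Consider a switch from $L$ to $L'$, and let $\Delta=\norm{\zeta_L-\zeta_{L'}}$ and $z\in\Z$. By \eqref{eq:equil},
\[
V_{L'}(z)\le k\norm{z-\bar z_{L'}}\le kV_L(z)+kl\Delta.
\]
If the switch is regular, iterating \eqref{eq:regular} gives $\norm{F_L^t(z)-F_{L'}^t(z)}\le(l+\dots+l^t)\Delta$. Using this for $t\le\bar t$, together with \eqref{eq:equil}, we obtain
\[
V_{L'}(z)\le V_L(z)+c\Delta
\]
with $c$ independent of $L$, $L'$ and $z$.

Let $W_t=V_{L_{t-1}}(z_t)$. Put $\iota_t=1$ if $t$ is an irregular switch and $\iota_t=0$ otherwise. The above estimates give $W_{t+1}\le\mu k^{\iota_t}W_t+c\Delta_t$. The product of the factors $\mu k^{\iota_t}$ over $\tau$ consecutive times is at most $k^{N_0}\nu^\tau$. Therefore,
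\[
W_t\le k^{N_0}\Big(\nu^tW_0+c\sum_{j<t}\nu^{t-1-j}\Delta_j\Big).
\]
Since $L_t(y_t)\le l(W_t+\Delta_t)$ by \eqref{eq:upper}, summation over $t$ proves \eqref{eq:bound}. \hfill$\square$
\end{proof}

The first two terms in \eqref{eq:bound} depend only on the initialization and the first cost. Taking $\Z=\R^d$ and imposing the dwell time on all switches recovers the state-space version of \cite[Theorem~2]{NM}, with the threshold found in \cite[Example~2]{NM} for linear systems. If all switches are regular, the cost may change at every step. This confirms the conjecture in \cite{NM} when the continuity property, which is left unspecified there, is taken to be \eqref{eq:regular}.

\subsection{A necessary and sufficient condition}

We now combine both directions for the family of Assumption~\ref{as:smooth}. For $K\subset\Omega$, let $\V_K=\{L^v:v\in K\}$.

\begin{assumption}\label{as:lip}
We have $\V=\{L^v\}_{v\in\Omega}$. The maps $F_v(z)$, $H_{L^v}(z)$ and $L^v(y)$ are locally Lipschitz, jointly in $v$ and their argument. For every compact $K\subset\Omega$, \eqref{eq:equil} holds on $\V_K$ for some $l$.
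\end{assumption}

The last requirement is automatic for static algorithms. No uniformity of the stability property needs to be assumed, as the following lemma shows.

\begin{lemma}\label{lem:unif}
Let Assumptions~\ref{as:cost}, \ref{as:smooth} and~\ref{as:lip} hold. Suppose that $A_v$ is Schur and $\bar z(v)$ is GAS for every $v\in\Omega$. Then Assumption~\ref{as:exp} holds for the class $\V_K$ on $\Z$ whenever $K\subset\Omega$ and $\Z\subset\R^d$ are compact.
\end{lemma}

The final assumption is used only to remove the dwell time.

\begin{assumption}\label{as:free}
(a) The map $\zeta(\cdot)$ is injective and its Jacobian has full column rank on $\Omega$. (b) For every compact $K\subset\Omega$ and every initialization in $\R^d\times\V_K$, the set of states reached under all cost sequences in $\V_K$ is bounded.
\end{assumption}

Part~(a) ensures that the path length registers every change of the cost. Part~(b) holds, e.g., if the system is input-to-state stable and the input and the algorithm state are saturated.

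\begin{theorem}\label{thm:eq}
Under Assumptions~\ref{as:cost}, \ref{as:smooth} and~\ref{as:lip}, the following are equivalent.
\begin{itemize}
\item[(i)] For every $v\in\Omega$, the equilibrium $\bar z(v)$ is GAS and LES.
\item[(ii)] The closed loop is detectable and excitable, and the algorithm achieves bounded regret under dwell time on $\V_K$ for every compact $K\subset\Omega$.
\end{itemize}
If Assumption~\ref{as:free} holds as well, both are equivalent to the following.
\begin{itemize}
\item[(iii)] The closed loop is detectable and excitable, and the algorithm achieves bounded regret on $\V_K$ for every compact $K\subset\Omega$.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly, (iii) implies (ii). To see that (ii) implies (i), apply Theorem~\ref{thm:nec} to $\V_K$, where $K\subset\Omega$ is a closed ball around $v$, with the family indexed by the interior of $K$.

Now assume (i). Differentiating the LES estimate at $\bar z(v)$ gives $\norm{A_v^t}\le k\rho^t$, so $A_v$ is Schur. This implies excitability and, in a norm in which $A_v$ is a contraction, (D2). Condition (D1) follows from GAS. Fix a compact set $K$ and an initialization. The first two terms in \eqref{eq:bound} are bounded over all sequences in $\V_K$. It therefore suffices to find a compact set $\Z$ to which Theorem~\ref{thm:suf} applies.

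For (ii), fix $N_0\ge1$. Let $\Z_0$ be a compact set containing $z_0$ and the unit balls around all $\bar z(v)$, $v\in K$. Let $\Z_{j+1}$ be the closure of $\{F_v^t(z):z\in\Z_j,\ v\in K,\ t\ge0\}$. By Lemma~\ref{lem:unif}, these sets are compact and Assumption~\ref{as:exp} holds on $\Z:=\Z_{N_0+1}$. In particular, there is an integer $t_1\geq1$ with $F_v^t(\Z)\subseteq\Z_0$ for all $t\ge t_1$ and $v\in K$. Choose
\[
\varphi>\max\{N_0t_1,\ \ln k/\ln(1/\rho)\}.
\]
If the switches are $(N_0,\varphi)$-sparse, then the first and last of any $N_0+1$ successive switches are at least $N_0t_1$ steps apart. The switches divide the trajectory into phases, in each of which a single map $F_v$ is iterated. Among any $N_0+1$ successive phases, one thus lasts at least $t_1$ steps. Starting from $\Z_0$, the $j$-th phase stays in $\Z_j$, and the first phase of length at least $t_1$ either is infinite or ends in $\Z_0$. By induction, the trajectory remains in $\Z$, and Theorem~\ref{thm:suf} gives (ii).

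For (iii), let $\Z$ be the closure of the set in Assumption~\ref{as:free}(b). By Lemma~\ref{lem:unif}, Assumption~\ref{as:exp} holds on $\Z$ and $\hat\Z$ is bounded. Hence $F_v(z)$ is Lipschitz on $\hat\Z\times K$. An injective $C^1$ immersion has a Lipschitz inverse on compact sets, so $\norm{v-v'}\le c\norm{\zeta(v)-\zeta(v')}$ on $K$. After increasing $l$, every switch is therefore regular, and Theorem~\ref{thm:suf} gives (iii). \hfill$\square$
\end{proof}

\begin{remark} (Necessity of bounded reachable sets)
Suppose, in the setting of Theorem~\ref{thm:eq}, that the algorithm is static, $\lambda\in\mathcal K_\infty$, and the regret is bounded on $\V_K$ with $\gamma$ independent of the initialization. Then the boundedness in Assumption~\ref{as:free}(b) follows for this $K$. Indeed, $\limsup_T\mathcal R_T/T\le\gamma\operatorname{diam}\zeta(K)$, so every trajectory visits a fixed open ball $B$ at some time $t\ge1$. The set of initial states in $\bar B\cup\{z_0\}$ and parameter sequences in $K$ is compact in the product topology. By continuity, the time of the first visit is bounded on it. Every reachable state thus lies a bounded number of steps after a point of $\bar B\cup\{z_0\}$.
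\end{remark}

Three examples show where Theorem~\ref{thm:eq} ends. In each of them the algorithm is static and the closed loop is detectable. We write $L_t=L^{v_t}$.

\begin{example}\label{ex:sharp} (Smoothness and cost growth)
Let $x_{t+1}=x_t+u_t$ on $\R$, $\zeta(v)=(0,v)$ and $L^v(y)=\norm{y-\zeta(v)}^p$ with $p\ge2$. Use
\[
u_t=-g_p(e_t),\qquad e_t=x_t-v_{t-1},\qquad g_p(e)=\frac{e|e|^{p-1}}{1+|e|^{p-1}}.
\]
Then $x_{t+1}$ is a convex combination of $x_t$ and $v_{t-1}$, so Assumption~\ref{as:free} holds. Moreover, $|e_{t+1}|\le|e_t|-|g_p(e_t)|+\Delta_t$. On bounded sets, $L_t(y_t)\le(2|e_t|+\Delta_t)^p\le c(|g_p(e_t)|+\Delta_t)$. Summation shows that the regret is bounded on every compact subfamily. Since $A_v=D_v=1$, (iii) holds and (i) fails.

For $p=2$, the only violated hypothesis is twice differentiability, and $g_2$ has a Lipschitz derivative. For every $p>2$, the function $g_p$ is twice continuously differentiable, and only the quadratic lower bound is violated. For a constant cost and $e_0\neq0$, the error is of exact order $t^{-1/(p-1)}$, so it is not even summable.
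\end{example}

\begin{example} (Excitability)
Let $x=(a,b)$ with $a_{t+1}=a_t-g_{5/2}(a_t)$ and $b_{t+1}=u_t=v_{t-1}$, and let $L^v(u,a,b)=(u-v)^2+a^2+(b-v)^2$. All assumptions of Theorem~\ref{thm:eq} hold. Since $a_t=O(t^{-2/3})$ is square summable, the regret is bounded on every compact subfamily. However, $A_v=\operatorname{diag}(1,0)$ is not Schur. Here $D_v=(0,1)^\top$, so excitability cannot be omitted from (ii) or (iii).
\end{example}

\begin{example} (Unrestricted switching)
Let $x_{t+1}=u_t$ on $\R^2$, $L^v(y)=(2+\tanh v)\norm{y-\zeta(v)}$ and
\[
N_v=2\begin{bmatrix}\cos v\\ \sin v\end{bmatrix}\begin{bmatrix}-\sin v&\cos v\end{bmatrix}.
\]
Then $N_v^2=0$, while $N_0N_{\pi/2}=\operatorname{diag}(-4,0)$. We consider two algorithms, both of which reach the optimum of a constant cost in two steps and satisfy (i). Let $v_t$ alternate between $\pi/2$ and $0$, starting with $v_{-1}=\pi/2$.

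First, take $\eta(v)=\theta(v)=(v,0)$ and $u=\theta(v)+N_v(x-\theta(v))$. Two trajectories whose initial states differ by $(1,0)$ separate like $2^t$. At least one of them has exponentially growing regret, although the path length is linear in $T$. Only Assumption~\ref{as:free}(b) fails. In particular, smooth dependence on the optimum does not by itself replace the dwell time.

Second, take $\zeta(v)=0$ and $u=N_vx/\sqrt{1+\norm x^2}$. From $x_0=(\sqrt3,0)$, we get $\norm{x_t}=\sqrt3$ for all $t$. The regret grows linearly although the path length is zero. Only Assumption~\ref{as:free}(a) fails.
\end{example}

\section{CONCLUSION}\label{sec:conclusion}

For smooth closed loops and finite-dimensional families of costs with quadratic growth, as specified in Theorem~\ref{thm:eq}, bounded regret under dwell time on compact subfamilies, together with detectability and excitability, is equivalent to global asymptotic and local exponential stability for all constant costs. The dwell time is immaterial when the optimum determines the cost nondegenerately and the reachable sets are bounded.

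Two questions remain open. Example~\ref{ex:sharp} is real analytic for $p=3$, but we do not know whether Theorem~\ref{thm:nec} extends to growth exponents $2<p<3$ for infinitely differentiable closed loops. We also have no characterization for unrestricted switching when costs with the same minimizer lead to different closed-loop dynamics.

\appendix

\section{Proof of Lemma~\ref{lem:cycle}}

Fix any initialization and take $\varphi,\gamma,C$ from Definition~\ref{def:regret} for $N_0=r+2$. Suppose that the claim fails for this $\gamma$ and some $L^{(0)},\dots,L^{(r)},L$. Then there are $\tau\geq1$ and $\varepsilon>0$ such that
\begin{equation}\label{eq:excess}
\sum_{i=0}^{\tau-1}\lambda\big(\norm{H_L\circ F_L^i\circ F_{L^{(r)}}\circ\dots\circ F_{L^{(1)}}(z)-\zeta_L}\big)>\gamma\Lambda+\varepsilon
\end{equation}
at $z=\bar z_{L^{(0)}}$. By continuity, \eqref{eq:excess} holds on a neighborhood $U$ of this point.

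We build a cost sequence from alternating \emph{rests} and \emph{bursts}, beginning with a rest. During a rest, $L_t=L^{(0)}$. The rest ends at the first time $t'$ at which it has lasted at least $(r+2)\varphi$ steps and $z_{t'+2}\in U$. Note that $z_{t'+2}$ is determined by the costs up to time $t'$. The following burst consists of $L^{(1)},\dots,L^{(r)}$ and then $\tau+1$ copies of $L$.

The switches form groups of at most $r+2$: a possible switch at time zero, and one group for each burst including the return to $L^{(0)}$. An interval that contains switches from $j$ groups contains $j-1$ complete rests. Hence the switches are $(r+2,\varphi)$-sparse, and this remains true if a rest never ends. In the latter case, the path length would be finite, and so would the total cost by \eqref{eq:regret}. Then (D1) would give $z_t\to\bar z_{L^{(0)}}$, which ends the rest. Thus every rest is finite.

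By \eqref{eq:excess}, the cost incurred at the times $t'+r+2,\dots,t'+r+\tau+1$ of a burst exceeds $\gamma\Lambda+\varepsilon$. By the triangle inequality, a burst and the return to $L^{(0)}$ add at most $\Lambda$ to the path length. All costs are nonnegative, so after $j$ bursts \eqref{eq:regret} gives $j(\gamma\Lambda+\varepsilon)\le j\gamma\Lambda+C$. This is false for large $j$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:key}}

\textit{Step 1: Eigenvalues outside the unit circle.} Suppose that $A$ has an eigenvalue of modulus greater than one. Write $e=e'+e''$, where $e'$ lies in the spectral subspace of these eigenvalues and $e''$ in the complementary one. There are norms and constants $1<\beta''<\beta'$ with $|Ae'|\ge\beta'|e'|$ and $|Ae''|\le\beta''|e''|$. Let $\psi(e)=|e'|-|e''|$. If $\psi(e)>0$, then $\norm e\le c|e'|$. For all sufficiently small such $e$,
\[
\psi(G(e))\ge\beta''\psi(e)+(\beta'-\beta'')|e'|-O(\norm e^2)\ge\beta''\psi(e).
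\]
Use \eqref{eq:key} with $w=w'\ne0$. For small $\delta$, we have $\psi(e_0)>0$ and $\sup_t\norm{e_t}=O(\sqrt\delta)$. Hence $\psi(e_t)\ge(\beta'')^t\psi(e_0)\to\infty$, a contradiction. It remains to exclude spectral radius one, which we assume from now on.

\medskip
\textit{Step 2: The dominant part of $A^t$.} Let $m\ge1$ be the largest size of a Jordan block with an eigenvalue on the unit circle. With $\Pi_\mu$ the spectral projection for the eigenvalue $\mu$, define
\[
M=\sum_{|\mu|=1}\mu^{1-m}(A-\mu I)^{m-1}\Pi_\mu,\qquad \chi(t)=\frac{t^{m-1}}{(m-1)!},
\]
where $\chi\equiv1$ for $m=1$. The matrix $M$ is real and nonzero, and $E:=\operatorname{im}M=M\mathcal U$ is invariant under $A$. Since $(A-\mu I)^m\Pi_\mu=0$ for $|\mu|=1$, the restriction $S$ of $A$ to $E$ is diagonalizable over $\mathbb C$ with eigenvalues of modulus one. Thus $\sup_{j\in\mathbb Z}\norm{S^j}<\infty$. The binomial formula $A^t\Pi_\mu=\sum_{i<m}\binom ti\mu^{t-i}(A-\mu I)^i\Pi_\mu$ for $|\mu|=1$ gives
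\begin{equation}\label{eq:power}
A^t=\chi(t)S^tM+R_t.
\end{equation}
For $m\ge2$, the remainder satisfies $\norm{R_t}\le c(1+t)^{m-2}$. For $m=1$, it decays exponentially and vanishes on $\mathcal U$.

\medskip
\textit{Step 3: A direction without damping.} For $\xi\in E$, let $q_j(\xi)=S^{-j-1}MQ(S^j\xi)\in E$. Diagonalizing $S$ shows that $q_j(\xi)$ is a finite linear combination of sequences $\nu^j$ with $|\nu|=1$, whose coefficients are quadratic in $\xi$. Therefore
\[
\bar Q(\xi)=\lim_{J\to\infty}\frac1J\sum_{j=0}^{J-1}q_j(\xi)
\]
defines a homogeneous quadratic map $E\to E$, and the partial sums of $q_j(\xi)-\bar Q(\xi)$ are bounded.

The theorem of Kaplan and Yorke~\cite{KY} states that every homogeneous quadratic map of a nonzero finite-dimensional real vector space into itself has a nonzero zero or a nonzero fixed point. (Otherwise, rescaling shows that $\bar Q(\xi)$ is never a multiple of $\xi\neq0$. Then $\bar Q/\norm{\bar Q}$ is an even self-map of the sphere homotopic to the identity, although even maps have even degree.) We can thus fix $\xi\in E\setminus\{0\}$, $\kappa\in\{0,1\}$ and $w\in\mathcal U$ with
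\[
\bar Q(\xi)=\kappa\xi,\qquad Mw=\xi.
\]
Let $s$ solve $s^{(m)}=\kappa s^2$ with $s^{(m-1)}(0)=1$ and $s^{(i)}(0)=0$ for $i<m-1$, on its maximal forward interval $[0,\tau^*)$. Equivalently,
\begin{equation}\label{eq:volterra}
s(\tau)=\chi(\tau)+\kappa\int_0^\tau\chi(\tau-\sigma)s(\sigma)^2\,d\sigma.
\end{equation}
We claim that
\begin{equation}\label{eq:diverge}
\int_0^{\tau^*}s(\sigma)^2\,d\sigma=\infty.
\end{equation}
If $\tau^*=\infty$, this follows from $s\ge\chi$. If $\tau^*<\infty$, a finite integral would keep $s,\dots,s^{(m-1)}$ bounded, contradicting maximality.

\medskip
\textit{Step 4: Approximation of the trajectory.} Fix $\tau_1\in(0,\tau^*)$. For small $\varepsilon>0$, take the solution from \eqref{eq:key} with the above $w$ and $\delta=\varepsilon^{2m-1}$, and set
\[
a_t=\varepsilon^{-m}e_t,\qquad b_t=s(\varepsilon t)S^t\xi.
\]
We show that $a_t-b_t=o(1)$. Here and below, error terms refer to $\varepsilon\to0$ and are uniform in $0\le t\le\tau_1/\varepsilon$. By \eqref{eq:power},
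\begin{equation}\label{eq:scaled}
\varepsilon^{m-1}\norm{A^t}\le c,\qquad \varepsilon^{m-1}A^tw=\chi(\varepsilon t)S^t\xi+O(\varepsilon),\qquad \varepsilon^m\sum_{j\le t}\norm{R_j}=O(\varepsilon).
\end{equation}
Choose $\varrho$, independent of $\varepsilon$, with $\norm{b_t}\le\varrho-1$ on this range. Variation of constants gives
\[
e_t=A^te_0+\sum_{j<t}A^{t-1-j}\big(G(e_j)-Ae_j\big).
\]
If $\norm{a_j}\le\varrho$, then $G(e_j)-Ae_j=\varepsilon^{2m}(Q(a_j)+o(1))$. Provided that this bound holds for all $j<t$, \eqref{eq:key} and \eqref{eq:scaled} yield
\begin{equation}\label{eq:a}
a_t=\chi(\varepsilon t)S^t\xi+\varepsilon^m\sum_{j<t}A^{t-1-j}Q(a_j)+o(1).
\end{equation}
For the corresponding sum with $b_j$, \eqref{eq:power} and \eqref{eq:scaled} give
\[
\varepsilon^m\sum_{j<t}A^{t-1-j}Q(b_j)=S^t\sum_{j<t}\varepsilon\,\chi\big(\varepsilon(t-1-j)\big)s(\varepsilon j)^2\,q_j(\xi)+O(\varepsilon).
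\]
The scalar weights on the right are $O(\varepsilon)$, and their successive differences are $O(\varepsilon^2)$. Since $q_j(\xi)-\kappa\xi$ has bounded partial sums, summation by parts allows us to replace $q_j(\xi)$ by $\kappa\xi$ with an error $O(\varepsilon)$. What remains is a Riemann sum for the integral in \eqref{eq:volterra}. Consequently,
\begin{equation}\label{eq:b}
b_t=\chi(\varepsilon t)S^t\xi+\varepsilon^m\sum_{j<t}A^{t-1-j}Q(b_j)+O(\varepsilon).
\end{equation}
Subtract \eqref{eq:b} from \eqref{eq:a}. As $Q$ is Lipschitz on the ball of radius $\varrho$, we obtain
\[
\norm{a_t-b_t}\le o(1)+c\,\varepsilon\sum_{j<t}\norm{a_j-b_j}.
\]
The discrete Gronwall inequality gives $\norm{a_t-b_t}\le o(1)\exp(c\tau_1)$. For small $\varepsilon$ this is less than one, so $\norm{a_t}\le\varrho$. By induction on $t$, the estimate holds on the whole range.

\medskip
\textit{Step 5: The cost of the trajectory.} Let $c_\xi=\inf_{t\geq0}\norm{S^t\xi}$, which is positive because the powers of $S^{-1}$ are bounded. By Step~4,
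\[
\frac1\delta\sum_{t=0}^\infty\norm{e_t}^2\ge\varepsilon\sum_{t\le\tau_1/\varepsilon}\norm{a_t}^2\ge c_\xi^2\int_0^{\tau_1}s(\sigma)^2\,d\sigma-o(1).
\]
By \eqref{eq:key}, the left side is bounded as $\varepsilon\to0$ by a constant that does not depend on $\tau_1$. Letting first $\varepsilon\to0$ and then $\tau_1\to\tau^*$ contradicts \eqref{eq:diverge}. \hfill$\square$

\section{Proof of Lemma~\ref{lem:unif}}

Inequality \eqref{eq:equil} is part of Assumption~\ref{as:lip}. Inequality \eqref{eq:upper} follows from $L'(\zeta_{L'})=0$, $H_L(\bar z_L)=\zeta_L$, and Lipschitz continuity on compact sets.

To prove \eqref{eq:exp}, fix $v^*\in K$. Choose a norm and $\rho\in(0,1)$ such that the induced norm of $A_{v^*}$ is less than $\rho$. By the mean value inequality, there is $\varepsilon>0$ with
\[
|F_v(z)-\bar z(v)|\le\rho|z-\bar z(v)|\qquad\text{whenever }|z-\bar z(v)|\le\varepsilon\text{ and }\norm{v-v^*}\le\varepsilon.
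\]
For each $z\in\Z$, GAS provides a time $t$ with $|F_{v^*}^t(z)-\bar z(v^*)|<\varepsilon$. This strict inequality persists under small changes of $z$ and $v^*$. Since $\Z$ is compact, there are a compact neighborhood $\mathcal N\subset\Omega$ of $v^*$, within distance $\varepsilon$ of it, and a common time by which all $L^v$-trajectories from $\Z$, $v\in\mathcal N$, have entered the $\varepsilon$-ball around $\bar z(v)$. Up to that time, they are uniformly bounded. Hence $|F_v^t(z)-\bar z(v)|\le c\rho^t$ on $\Z\times\mathcal N$ for all $t$.

If $|z-\bar z(v)|>\varepsilon$, this bound is at most $(c/\varepsilon)\rho^t|z-\bar z(v)|$. Otherwise, the contraction applies from time zero. By equivalence of norms, \eqref{eq:exp} holds for $v\in\mathcal N$. Finitely many such neighborhoods cover $K$, and we take the largest of their constants $k$ and $\rho$. \hfill$\square$

\end{document}
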